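# One Additional Variable Can Make Path Following Exponential for Generalized Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a linear program with at most two non-zero entries per column. Such programs can be solved in strongly polynomial time by following the central path. We show that one additional variable can destroy this property. We construct a generalized transshipment problem with one additional variable, and $4k+2$ variables in all, on which following the central path requires $2^{k-1}$ straight segments. The bound holds for any self-concordant barrier and any multiplicative neighborhood of the path. The coefficients depend on the barrier parameter and the width of the neighborhood, and have exponentially many bits. The same bound holds for programs with two variables per inequality and the one further constraint $y_1+\dots+y_n\le 1$. Thus the theorem of Norton, Plotkin and Tardos on adding a constant number of variables, which does apply to our example, has no counterpart for path-following methods.

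For sufficiently wide neighborhoods we prove two further results. In fixed dimension $d\ge2$, the worst-case number of segments for a polytope with $m$ inequalities is $\Theta(m^{\lfloor d/2\rfloor})$. For programs with two variables per inequality and a constant number of additional *variables*, it is at most quasi-polynomial.

## 1 Introduction

The early strongly polynomial algorithms for linear programming were designed one class at a time. Megiddo treated systems with two variables per inequality [14] and programs in fixed dimension [15], and Tardos [20] treated matrices with small integer entries. Norton, Plotkin and Tardos [17] showed that such classes are robust. If a class has a strongly polynomial algorithm that is *linear* in the right-hand side, then a constant number of arbitrary variables can be added to it. By duality, a similar statement holds for inequalities. Their applications were the concurrent flow problem, in which one additional variable scales all the demands, and special cases of the generalized transshipment problem.

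Since then, interior point methods have given a common explanation for many of these classes. Vavasis and Ye [21] recovered the result of Tardos by following the central path. Allamigeon, Dadush, Loho, Natura and Végh [2] gave a method whose number of iterations is within a polynomial factor of the *straight line complexity*, which is essentially the least number of segments needed to stay near the path. Dadush, Koh, Natura, Olver and Végh [6,7] proved that this number is polynomial whenever the matrix has at most two non-zero entries per column, and so solved the generalized transshipment problem. Strongly polynomial algorithms for general linear programming have recently been announced (see [10] and the account given there). They use other techniques and have very large exponents.

Interior point methods are not linear in the right-hand side, so the theorem of [17] does not apply to them. One might hope that they have no need of it. A path-following method can be run on the enlarged program directly, without being told which variables were added. If adding a variable always preserved polynomial straight line complexity, then one could dispense with both the linearity assumption and the parametric search of [17] for all of these classes.

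In this paper we show that no such improvement is possible. We add to a generalized transshipment problem a single variable that scales a vector of demands, and obtain a minimum-cost problem of exponential straight line complexity. The underlying network has a linear strongly polynomial algorithm, so the method of [17] solves the enlarged problem in polynomially many operations. The example also shows that the bound of [6] does not survive one exceptional column.

Exponential lower bounds for path following were first proved by Allamigeon, Benchimol, Gaubert and Joswig [1]. Allamigeon, Gaubert and Vandame [3] extended them to all self-concordant barriers, with $2^d-1$ segments for $2d$ inequalities in dimension $d$. An exponential bound has also been reported for Markov decision processes [12]. In the examples of [1,3], the number of inequalities with three or more variables grows with the dimension. In the dual of our example there is exactly one such inequality, and by [6] one is needed.

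We also consider programs in fixed dimension $d$ with $m$ inequalities. These are solved in $O(m\log^d m)$ time by Theorem 2.5 of [17], and in $O(m)$ time by [15]. We prove that path following can need $\Omega(m^{\lfloor d/2\rfloor})$ segments, which is the order of the largest possible number of vertices. This is the analogue, for interior point methods, of the bound of Amenta and Ziegler [4] for the simplex method. To our knowledge both lower bounds are new.

As in [1], we force one coordinate to behave like the square root of the optimality gap over many orders of magnitude. We do this by repeatedly reflecting a polygon inscribed in a hyperbola. Describing polygons by reflections is an idea of Ben-Tal and Nemirovski [5], developed by Kaibel and Pashkovich [9]. The main observation is that, once a single variable is fixed, each reflection can be carried out by four arcs with gains. The resulting graph resembles Zadeh's bad network for minimum-cost flow algorithms [22].

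The lower bounds concern methods that follow a central path of the program as it is given. The coefficients in the exponential example have exponentially many bits. This is unavoidable, since path following runs in weakly polynomial time.

Section 2 relates the number of segments to the growth of the slacks. Section 3 gives the exponential example, and Section 4 treats fixed dimension. Section 5 shows that adding a constant number of variables to a system with two variables per inequality cannot give an exponential example.

## 2 From Slacks to Segments

In this section we define the quantity to be bounded, check that it applies to the usual methods, and prove one lemma for upper bounds and one for lower bounds. The point of view is that of [2].

We minimize $cx$ over a polyhedron $P$ given by $m$ inequalities and possibly some equations. We assume that some point of $P$ satisfies all the inequalities strictly, and that the set of optimal solutions is non-empty and bounded. Let $\sigma_i(x)$ be the slack in the $i$th inequality, and let $\operatorname{gap}(x)$ be $cx$ minus the optimal value. For $g\ge0$ put

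$$P_g=\{x\in P:\operatorname{gap}(x)\le g\},\qquad f_i(g)=\max\{\sigma_i(x):x\in P_g\}.$$

The functions $f_i$ form the *max central path* of [2]. They are non-negative, non-decreasing, concave and piecewise linear. In particular, $f_i(\alpha g)\ge\alpha f_i(g)$ for $0\le\alpha\le1$. The *straight line complexity* of $f_i$, with parameter $\eta$, is the least number of pieces of a continuous piecewise linear function $h$ with $\eta f_i\le h\le f_i$.

A point $x\in P$ is *$\eta$-central* if $\sigma_i(x)\ge\eta f_i(\operatorname{gap}(x))$ for every $i$. A polygonal path is $\eta$-central if all of its points are. Let $L_\eta$ be the least number such that every $\eta$-central point can be joined to an optimal solution by an $\eta$-central path with at most $L_\eta$ segments.

**Lemma 2.1** Let $0<\alpha\le1$.

(a) Let $F$ be a $\vartheta$-self-concordant barrier for $P$, and let $x$ minimize $cx/\mu+F(x)$ for some $\mu>0$. If $x'\in P$ satisfies $\operatorname{gap}(x')\le\operatorname{gap}(x)/\alpha$ and $\sigma_i(x')\ge\alpha\sigma_i(x)$ for all $i$, then $x'$ is $\alpha^2/(4\vartheta+2)$-central.

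(b) Let $x\in P$, and let $y_1,\dots,y_m$ be the multipliers of the inequalities in a feasible dual solution. If $y_i\sigma_i(x)\ge(\alpha/m)\sum_jy_j\sigma_j(x)>0$ for all $i$, then $x$ is $\alpha/m$-central.

**Proof:** (a) We use two standard facts about the norm $\|\cdot\|_x$ defined by the Hessian of $F$ at $x$. The unit ball centered at $x$ lies in $P$. Moreover, every $z\in P$ with $\nabla F(x)(z-x)\ge0$ satisfies $\|z-x\|_x\le4\vartheta+1$ [18, Theorem 2.3.4].

Since $\nabla F(x)=-c/\mu$ on the affine hull of $P$, the second fact applies whenever $cz\le cx$. The first gives $|\sigma_i(z)-\sigma_i(x)|\le\|z-x\|_x\,\sigma_i(x)$. Hence $f_i(\operatorname{gap}(x))\le(4\vartheta+2)\sigma_i(x)$, and

$$(4\vartheta+2)\sigma_i(x')\ge\alpha f_i(\alpha\operatorname{gap}(x'))\ge\alpha^2f_i(\operatorname{gap}(x')).$$

(b) On $P$, the function $\sum_jy_j\sigma_j$ differs from the objective by a constant. So if $z\in P$ and $cz\le cx$, then $y_i\sigma_i(z)\le\sum_jy_j\sigma_j(x)\le(m/\alpha)y_i\sigma_i(x)$. ■

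By a *path-following method* we mean, as in [1,3], one whose iterates and the segments between them stay in a neighborhood of one of these two kinds. Its trajectory is therefore an $\eta$-central path with one segment per step.

For $g\ge0$, choose a maximizer of each $\sigma_i$ over $P_g$, and let $x(g)$ be the average of these $m$ points. Then

$$\operatorname{gap}(x(g))\le g,\qquad \sigma_i(x(g))\ge f_i(g)/m\quad\text{for all }i.\tag{2.1}$$

**Lemma 2.2** Suppose that continuous piecewise linear functions $h_i$ satisfy $\alpha f_i\le h_i\le f_i$ and have at most $B$ distinct breakpoints altogether. Then $L_\eta\le B+2$ for $\eta\le\alpha/m$.

**Proof:** Start from an $\eta$-central point with gap $g_0$ and move to $x(g_0)$. By (2.1) this segment is $\eta$-central. Then visit $x(g)$ for the breakpoints $g<g_0$ in decreasing order, and end at $x(0)$.

Consider a point $(1-\lambda)x(g')+\lambda x(g'')$ on one of these later segments, and put $g=(1-\lambda)g'+\lambda g''$. Its gap is at most $g$. Since $h_i$ is linear between $g'$ and $g''$, its $i$th slack is at least $h_i(g)/m\ge\eta f_i(g)$. ■

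**Lemma 2.3** Let $0<\eta\le1/m$ and $K>2/\eta$. Suppose that one of the functions $f=f_i$ and numbers $0<g_1<\dots<g_N$, with $N\ge2$, satisfy

$$f(g_{j+1})\ge Kf(g_j),\qquad \frac{g_{j+1}}{f(g_{j+1})}\ge K\frac{g_j}{f(g_j)}\qquad(1\le j<N).$$

Then every $\eta$-central path from gap at least $g_{N-1}$ to gap at most $g_1$ has at least $(N-1)/2$ segments. Furthermore, $L_\eta\ge(N-1)/2$, and the straight line complexity of $f$ is at least $N/2$.

**Proof:** Suppose that one segment contains points with gaps $g_{j-1}$, $g_j$ and $g_{j+1}$. The middle point is a convex combination of the other two, in which the last has weight $(g_j-g_{j-1})/(g_{j+1}-g_{j-1})\le g_j/g_{j+1}$. Its $i$th slack is therefore at most

$$f(g_{j-1})+\frac{g_j}{g_{j+1}}f(g_{j+1})\le\frac2Kf(g_j)<\eta f(g_j),$$

so it is not $\eta$-central. Hence each segment meets at most two of the levels $g_j$, while the path meets at least $N-1$ of them. The same computation applies to a linear piece of any function between $\eta f$ and $f$.

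Finally, $x(g_N)$ is $\eta$-central and its $i$th slack is at least $\eta f(g_N)>f(g_{N-1})$. Its gap thus exceeds $g_{N-1}$, which gives the bound on $L_\eta$. ■

**Remark:** The bound does not depend on an unusual starting point. If $P$ is bounded, the proof of Lemma 2.1(a) shows that the minimizer of $F$ has $i$th slack at least $f(g_N)/(4\vartheta+2)$. So for $\eta\le1/(4\vartheta+2)$ the lemma applies to a method started at the analytic center.

## 3 Generalized Transshipment with One Additional Variable

In this section we construct the exponential example and its dual. We then show that the theorem of Norton, Plotkin and Tardos applies to it.

Fix integers $k\ge1$ and $t\ge2$, and let $s_j=t^{2^j}$. The variables are $u$, $w$, and the *flows* $a_j,b_j,p_j,r_j$ for $1\le j\le k$. All of them are non-negative. We use the following abbreviations, which are not additional variables:

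$$X_0=tu,\quad Y_0=u/t,\qquad X_j=s_j(u-a_j+p_j),\quad Y_j=(u+b_j-r_j)/s_j\quad(1\le j\le k).$$

The program is

$$
\begin{array}{lll}
\text{minimize} & X_k\\
\text{subject to} & X_{j-1}=s_j(u-a_j-r_j) & (1\le j\le k),\\
& Y_{j-1}=(u+b_j+p_j)/s_j & (1\le j\le k),\\
& Y_k+w=1.
\end{array}\tag{3.1}
$$

It has $2k+1$ equations and $m=4k+2$ non-negativity constraints.

Regard each equation as a node, named after its first term, and move all variables to the left. Each variable other than $u$ occurs in at most two equations. When it occurs in two, the signs are opposite. The flows are thus carried by the following arcs with gains:

$$a_j:X_{j-1}\to X_j,\qquad r_j:X_{j-1}\to Y_j,\qquad p_j:X_j\to Y_{j-1},\qquad b_j:Y_j\to Y_{j-1}.$$

There is no conservation constraint at $X_k$, and $w$ is the unused supply at $Y_k$. The network is acyclic. For fixed $u$, program (3.1) is a generalized transshipment problem, and the column of $u$ is a vector of demands.

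The linear map $\rho_j(X,Y)=(s_j^2Y,\,X/s_j^2)$ is a reflection that preserves the product $XY$. The four arcs of level $j$ can either copy the pair $(X_{j-1},Y_{j-1})$ or apply $\rho_j$ to it. Mixing the two can only increase the product.

**Lemma 3.1** Consider the non-negative solutions of the first $2k$ equations of (3.1).

(a) Every solution has $X_k\ge0$, $Y_k\ge0$ and $X_kY_k\ge u^2$.

(b) For every $u>0$ and every odd $i$ with $0<i<2^{k+1}$, there is a solution with $(X_k,Y_k)=(t^iu,\,t^{-i}u)$.

**Proof:** (a) We have $X_j=X_{j-1}+s_j(p_j+r_j)$, so $X_j\ge X_0\ge0$. Also $s_jY_j\ge u-a_j-r_j=X_{j-1}/s_j\ge0$. Finally, $X_0Y_0=u^2$, and

$$
\begin{aligned}
X_jY_j-X_{j-1}Y_{j-1}&=(u-a_j+p_j)(u+b_j-r_j)-(u-a_j-r_j)(u+b_j+p_j)\\
&=(a_j+b_j)(p_j+r_j)\ \ge\ 0.
\end{aligned}
$$

(b) We use induction on the level. At level $0$ we have $i=1$. Suppose that $(X_{j-1},Y_{j-1})=(t^iu,t^{-i}u)$ with $0<i<2^j$. The equations of level $j$ then read

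$$a_j+r_j=u(1-t^i/s_j),\qquad b_j+p_j=u(s_j/t^i-1),$$

and both right-hand sides are positive. The solution with $p_j=r_j=0$ gives $(X_j,Y_j)=(X_{j-1},Y_{j-1})$. The solution with $a_j=b_j=0$ gives the image of this pair under $\rho_j$, which replaces $i$ by $2^{j+1}-i$. Together these produce all odd indices below $2^{j+1}$. ■

The assumptions of Section 2 hold. Averaging the solutions in (b), for a small $u>0$, makes every variable positive. The feasible region is bounded: $1\ge Y_k\ge X_{k-1}/s_k^2\ge tu/s_k^2$ bounds $u$, and the flows satisfy $a_j+r_j\le u$ and $b_j+p_j\le s_jY_{j-1}\le s_jY_0$.

**Theorem 3.2** If $0<\eta\le1/(4k+2)$ and $t^2>2/\eta$, then program (3.1) has $L_\eta\ge2^{k-1}$. The straight line complexity of the variable $u$ is also at least $2^{k-1}$.

**Proof:** The optimal value is $0$, attained when $u$ and all flows vanish. So the gap is $X_k$. Let $f$ be the function that belongs to the inequality $u\ge0$. Since $Y_k\le1$, Lemma 3.1(a) gives $f(g)\le\sqrt g$. Lemma 3.1(b), with $u=t^i$, gives a feasible solution with $X_k=t^{2i}$ and $Y_k=1$. Hence

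$$f(t^{2i})=t^i\qquad(i=1,3,\dots,2^{k+1}-1).$$

Apply Lemma 2.3 with $K=t^2$ and $N=2^k$, and round up. ■

**Corollary 3.3** Let $n=2k+1$ and $0<\eta\le1/(2n)$. There is a linear program in variables $y_1,\dots,y_n$ with $L_\eta\ge2^{k-1}$ whose constraints are $y_1+\dots+y_n\le1$ and $2n-1$ inequalities with at most two variables each. Its objective function has one non-zero coefficient.

**Proof:** Take the dual of (3.1), with $t^2>2/\eta$. The equations of (3.1) are independent, because the columns of the $a_j$, the $b_j$ and $w$ form a non-singular triangular matrix after reordering. As (3.1) is bounded and strictly feasible, the dual satisfies the assumptions of Section 2.

Let $-\lambda$ be the multiplier of the last equation. The dual minimizes $\lambda$, and its optimal value is $0$. For fixed $\lambda\ge0$, linear programming duality shows that the largest possible slack in the dual inequality of $u$ is

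$$\psi(\lambda)=\min\,(X_k+\lambda Y_k),$$

where the minimum is over the solutions considered in Lemma 3.1 that have $u=1$. By part (a), $\psi$ is non-decreasing and $\psi(\lambda)\ge2\sqrt\lambda$. So $\psi$ is the function $f$ of this inequality. By part (b), $\psi(t^{2i})=2t^i$ for all odd $i$ with $0<i<2^{k+1}$. Lemma 2.3 applies as before.

All other dual inequalities have at most two variables. The variable $u$ has positive cost and a non-zero coefficient in every equation. Multiplying the dual variables by suitable non-zero constants therefore turns its inequality into $y_1+\dots+y_n\le1$. ■

Theorem 3.1 of [17] handles additional variables by running an algorithm for the original matrix on a parametrized right-hand side. That algorithm must supply optimal dual solutions and certificates of emptiness. It must also be *linear*: along each branch, the values it computes and compares are affine functions of the right-hand side. Our network has such an algorithm.

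**Theorem 3.4** Delete $u$ from (3.1) and give the equations arbitrary right-hand sides. The resulting program can be solved, with an optimal dual solution or a certificate of emptiness, by a linear algorithm that uses $k^{O(1)}$ arithmetic operations.

**Proof:** Put $u=0$ and $v_j=(X_j,Y_j)$. For given vectors $e_j$ and a given number $\beta$, the constraints are now

$$v_{j-1}+e_j=\bigl(-s_j(a_j+r_j),\ (b_j+p_j)/s_j\bigr),\qquad Y_k\le\beta.$$

Thus $v=v_{j-1}+e_j$ must lie in the quadrant $W=\{X\le0,\ Y\ge0\}$. Then $v_j=v+(p_j+r_j)(s_j,-1/s_j)$ can be any point of the segment from $v$ to $\rho_j(v)$. The sets $Q_j$ of attainable $v_j$ are therefore given by

$$Q_0=\{0\},\qquad R_j=(Q_{j-1}+e_j)\cap W,\qquad Q_j=\operatorname{conv}(R_j\cup\rho_jR_j).$$

The set $R_j$ lies on one side of the fixed line of $\rho_j$. So an edge of $Q_j$ is an edge of $R_j$, an edge of $\rho_jR_j$, or crosses that line. In the last case it is parallel to $(s_j,-1/s_j)$, by symmetry. By induction, every edge of $Q_j$ is parallel to an axis or to $(t^i,-t^{-i})$ for an integer $i$ with $0<i<2^{j+1}$. (A segment counts as its own edge.)

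For $j=1,\dots,k$ in turn, we compute and store the at most four endpoints of the segments in which the boundary rays of $W$ meet $Q_{j-1}+e_j$. We use two subroutines, whose directions never depend on the right-hand side.

*Minimizing a linear function $c$ over $Q_j$.* The sign of $c$ on $(s_j,-1/s_j)$ tells whether it suffices to minimize $c$ or $c\circ\rho_j$ over $R_j$. Minimize that function recursively over $Q_{j-1}+e_j$. If the answer lies in $W$, we are done. Otherwise some minimizer over $R_j$ lies on the boundary of $W$, and we take the best stored point. If there is no stored point, then $R_j$ is empty. This takes $O(j)$ operations.

*Intersecting $Q_j$ with a line.* Choose one objective strictly between each two consecutive possible edge normals. Any one of these objectives can be computed by repeated squaring. Their minimizers list the vertices of $Q_j$ in cyclic order, and consecutive minimizers either coincide or span an edge of known direction. Split the list at the two normals of the line. On each half, the linear function defining the line is monotone, so binary search finds the crossing with $O(k)$ minimizations. The crossing point is affine in the right-hand side, since both directions are constants.

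These subroutines give the stored points of the next level. At the end they minimize $X$ over $Q_k\cap\{Y\le\beta\}$ in the same way.

We recover the flows backwards. Given $v_j$, intersect $R_j$ with the line through $v_j$ of direction $(s_j,-1/s_j)$. Let $v=(X,Y)$ be the point of this intersection farthest from the fixed line of $\rho_j$. It determines $v_{j-1}$ and $\delta=p_j+r_j$. Put $r_j=\min(\delta,-X/s_j)$. The other three flows of the level are then determined and non-negative.

The dual solutions complementary to an optimal flow form a system with two variables per inequality, whose data do not involve the right-hand side. Megiddo's algorithm [14] finds one.

It remains to certify emptiness. Suppose that $R_j$ is the first empty set. Then $Q_{j-1}+e_j$ and $W$ are strictly separated by a line parallel to an edge of one of them. Every line of direction $(t^i,-t^{-i})$ meets $W$, so the separating line is parallel to an axis. An optimal dual solution for minimizing $X$ or maximizing $Y$ over $Q_{j-1}$, combined with the corresponding equation of level $j$, is then a certificate. The case in which $Y>\beta$ throughout $Q_k$ is the same. ■

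**Remark:** It follows from Theorem 3.1 of [17] that (3.1) can be solved in $k^{O(1)}$ operations, even with an arbitrary right-hand side and an arbitrary column for $u$. Without that column, path following is strongly polynomial as well [6]. With it, the two approaches are exponentially far apart.

## 4 Linear Programming in Fixed Dimension

In this section we allow only $d$ variables in all. Each level now uses two variables and performs many reflections at once.

Fix integers $k\ge1$ and $n,t\ge2$, and let $D_j=2n^j$. Define the linear functions and sectors

$$\ell_i(X,Y)=t^{-i}X+t^iY,\qquad S[i,i']=\{(X,Y):t^{2i}Y\le X\le t^{2i'}Y\}\quad(i<i').$$

Every sector lies in the non-negative quadrant. The variables are $u$ and the points $v_j=(X_j,Y_j)$ for $1\le j\le k$, except that $Y_k$ is the constant $1$. As before, $v_0$ stands for $(tu,u/t)$. We minimize $X_k$ subject to $u\ge0$ and, for $1\le j\le k$,

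$$
\begin{array}{ll}
v_j\in S[0,D_j],\\
\ell_{rD_{j-1}}(v_j)\ge\ell_0(v_{j-1}) & (0\le r\le n,\ r\text{ even}),\\
\ell_{rD_{j-1}}(v_j)\ge\ell_{D_{j-1}}(v_{j-1}) & (0\le r\le n,\ r\text{ odd}).
\end{array}\tag{4.1}
$$

There are $2k$ variables and $k(n+3)+1$ inequalities. The region is bounded, because $v_k$ is bounded and $\ell_0(v_{j-1})\le\ell_0(v_j)$. For small $\epsilon>0$, the point with $u=\epsilon^k$ and $v_j=\epsilon^{k-j}(t^2,1)$ satisfies all inequalities strictly.

**Lemma 4.1** Every feasible point has $X_k\ge u^2$. For every odd $i$ with $0<i<D_k$, there is a feasible point with $u=t^i$ and $X_k=t^{2i}$.

**Proof:** Fix $j$ and write $D=D_{j-1}$. The point $v_j$ lies in $S[rD,(r+1)D]$ for some $r$ with $0\le r<n$. Define

$$v'=(X',Y')=\begin{cases}(t^{-rD}X_j,\ t^{rD}Y_j)&\text{if $r$ is even,}\\ (t^{(r+1)D}Y_j,\ t^{-(r+1)D}X_j)&\text{if $r$ is odd.}\end{cases}$$

Then $v'\in S[0,D]$ and $X'Y'=X_jY_j$. In both cases, the constraints with indices $r$ and $r+1$ say that $\ell_0(v')\ge\ell_0(v_{j-1})$ and $\ell_D(v')\ge\ell_D(v_{j-1})$.

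The point $v_{j-1}$ lies in $S[0,D]$ too, also when $j=1$. Let $(\bar X,\bar Y)\in S[0,D]$ be the midpoint of $v'$ and $v_{j-1}$. We have

$$X'Y'-X_{j-1}Y_{j-1}=\bar Y(X'-X_{j-1})+\bar X(Y'-Y_{j-1}).$$

The vector $(\bar Y,\bar X)$ is a non-negative combination of $(1,1)$ and $(t^{-D},t^D)$, which are the coefficient vectors of $\ell_0$ and $\ell_D$. So the right-hand side is non-negative. It follows that $X_k=X_kY_k\ge X_0Y_0=u^2$.

For the second claim put $i_k=i$, and let $i_{j-1}$ be the distance from $i_j$ to the nearest even multiple of $D_{j-1}$. Each $i_j$ is odd and lies between $0$ and $D_j$, so $i_0=1$. Take $u=t^i$ and $v_j=u(t^{i_j},t^{-i_j})$. Then $v_k=(t^{2i},1)$. The value $\ell_h(v_j)=u(t^{i_j-h}+t^{h-i_j})$ is an increasing function of $|i_j-h|$. The distance from $i_j$ to any even multiple of $D_{j-1}$ is at least $i_{j-1}$, and its distance to any odd multiple is at least $D_{j-1}-i_{j-1}$. This gives (4.1). ■

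**Theorem 4.2** Let $d\ge2$, $m\ge7d$ and $0<\eta\le1/m$. There is a linear program over a polytope with $m$ inequalities in $\mathbf R^d$ for which

$$L_\eta\ge\tfrac12\left((m/d)^{\lfloor d/2\rfloor}-1\right).$$

For fixed $d$, the largest value of $L_\eta$ over all such programs is $\Theta(m^{\lfloor d/2\rfloor})$.

**Proof:** Use (4.1) with $k=\lfloor d/2\rfloor$, $n=\lfloor(m-3)/k\rfloor-3$ and $t^2>2/\eta$. Since $m\ge14k$, we have $n\ge m/k-7\ge m/(2k)\ge m/d$. If $d$ is odd, add one variable confined to $[0,1]$. Add copies of $u\ge-1$ until there are $m$ inequalities.

The optimal value is $1$, attained at $v_k=(1,1)$ with all other variables zero. By Lemma 4.1, the function belonging to $u\ge0$ satisfies $f(t^{2i}-1)=t^i$ for the $n^k$ odd numbers $i$ between $0$ and $D_k$. When $i$ increases by $2$, both $f(g)=t^i$ and $g/f(g)=t^i-t^{-i}$ grow by a factor of at least $t^2$. Lemma 2.3 gives the lower bound.

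For any polytope, each breakpoint of each $f_i$ is the gap of a vertex. There are $O(m^{\lfloor d/2\rfloor})$ vertices [13], so Lemma 2.2 with $h_i=f_i$ gives the upper bound. ■

## 5 Two Variables per Inequality with Additional Variables

Corollary 3.3 adds one inequality to a system with two variables per inequality. In this section we add variables instead, and show that the number of segments remains quasi-polynomial.

Following [17], we project onto the additional variables. We count the faces of the projection by the path-doubling technique of Nelson [16], which Lueker, Megiddo and Ramachandran [11] used for parallel algorithms.

**Lemma 5.1** Let $A$ have $m\ge2$ rows, each with at most two non-zero entries, and let $b(\theta)$ be an affine function of $\theta\in\mathbf R^k$, where $k\ge1$. Then the polyhedron $\Pi=\{\theta: Ax\le b(\theta)\text{ has a solution}\}$ has at most $2^{O(k\log^3m)}$ faces.

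**Proof:** Set aside the zero rows. We first make the system monotone by a standard reduction (see [8]). Introduce independent unknowns for $x_i$ and $-x_i$. Write each two-variable inequality in both of the ways that give it one positive and one negative coefficient. Write a bound on $x_i$ as a bound on half the difference of its two unknowns. Taking these half-differences turns a solution of the new system into one of the old, so solvability is unchanged.

We obtain a graph with $\nu\le4m$ nodes and at most $2m$ arcs. An arc from $v$ to $v'$ stands for $x_{v'}\le\gamma x_v+\beta(\theta)$, where $\gamma>0$ is constant and $\beta$ is affine. Composing the inequalities along a walk gives a function $\xi\mapsto\gamma\xi+\beta(\theta)$ of the same form. Let $F^r_{vv'}(\xi)$ be the minimum of these functions over the walks from $v$ to $v'$ with at most $2^r$ arcs. Empty walks are allowed, and the minimum is $+\infty$ if there is no walk. Then

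$$F^{r+1}_{vv'}=\min_{v''}\ F^r_{v''v'}\circ F^r_{vv''}.$$

Let $R=\lceil\log_2\nu\rceil$. By Shostak's theorem [19], an unsolvable monotone system has an unsolvable subsystem consisting of one directed cycle, or of two directed cycles and a possibly empty directed path from one to the other. Hence the system is solvable if and only if, for all $v$ and $v'$, there are $\xi,\xi'$ with

$$\xi\le F^R_{vv}(\xi),\qquad\xi'\le F^R_{vv'}(\xi),\qquad\xi'\le F^R_{v'v'}(\xi').\tag{5.1}$$

For fixed $\theta$, each finite $F^r_{vv'}$ is increasing, concave and piecewise linear. Composing two such functions, or taking their minimum, at most adds their numbers of pieces. So for $r\le R$ there are at most $N=(2m+1)(2\nu)^R=2^{O(\log^2m)}$ pieces.

For $r=0,\dots,R$ we now partition $\mathbf R^k$ into relatively open convex cells, so that on each cell the pieces of every $F^r_{vv'}$ come from a fixed list of at most $N$ walks. On a cell of round $r$, each function $F^{r+1}_{vv'}$ has at most $\nu N^2$ candidate pieces. (In round $0$ the candidates are the arcs and the empty walk.) Two kinds of comparison decide which candidates occur:

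- for two candidates of equal slope, which of them is lower;
- for three of distinct slopes, whether the one of middle slope passes below the intersection of the other two.

The slopes are constants, so each comparison is the sign of an affine function of $\theta$. Thus we cut each cell by $H=2^{O(\log^2m)}$ hyperplanes, into at most $(2H+1)^k$ cells.

We make one more refinement after round $R$. On each cell, (5.1) is a system in two unknowns with constant coefficients and right-hand sides affine in $\theta$. By Farkas' lemma, its solvability depends on the signs of affine functions of $\theta$, one for each minimal positive dependence among at most three rows. We cut by these and by the rows that were set aside. This again uses $2^{O(\log^2m)}$ hyperplanes per cell.

There are now $2^{O(k\log^3m)}$ cells, and $\Pi$ is a union of cells. A relatively open convex subset of $\Pi$ lies in the relative interior of a single face. So there are no more non-empty faces than cells. ■

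The objective function may involve all the variables. To deal with this we replace the bound on the gap by separate bounds on the slacks, as is done in [6].

**Theorem 5.2** Consider a linear program that satisfies the assumptions of Section 2 and has $m\ge2$ inequalities and no equations. Suppose that each inequality contains at most two variables apart from $d$ distinguished ones. Then $L_\eta\le2^{O((d+1)\log^3m)}$ for $\eta\le1/m^2$.

**Proof:** Let $y$ be an optimal dual solution, so that $\operatorname{gap}(x)=\sum_jy_j\sigma_j(x)$. Define

$$h_i(g)=\max\{\sigma_i(x):x\in P,\ y_j\sigma_j(x)\le g/m\text{ for all }j\}.$$

The set in this definition lies between $P_{g/m}$ and $P_g$. Hence $f_i/m\le h_i\le f_i$.

Consider the system consisting of $x\in P$, $g\ge0$, $w\le\sigma_i(x)$, and $y_j\sigma_j(x)\le g/m$ for all $j$. It has $2m+2$ inequalities. Apart from $g$, $w$ and the distinguished variables, each contains at most two variables. By Lemma 5.1, its projection onto these $d+2$ coordinates has $2^{O((d+1)\log^3m)}$ faces. Projecting further onto $(g,w)$ cannot increase the number of faces, and gives the region below the graph of $h_i$. This bounds the number of breakpoints of each $h_i$. Now apply Lemma 2.2 with $\alpha=1/m$. ■

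**Remark:** Every system of inequalities in $d+2$ variables has the form required in Theorem 5.2. So by Theorem 4.2, the exponent must grow linearly with $d$. We do not know whether the bound can be made polynomial for each fixed $d\ge1$.
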